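# A cube-root law for the second stage of two-stage eigensolvers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two-stage eigensolvers compute rough leftmost eigenvectors of a symmetric positive definite matrix and use them to precondition the accurate computation. We study the worst-case number of matrix-vector products that the second stage needs for one eigenpair, in exact arithmetic. Suppose that the first stage provides a starting vector whose relative eigenvalue error is at most $\delta$, and $\ell$ further vectors, all orthonormal and with relative residual at most $\tau$. Let $\delta\le g\le1$ be lower bounds for the relative gaps on the orthogonal complements of the starting vector and of all the vectors, and let $\kappa\ge4$ bound the condition number under the initial preconditioner. For an error reduction $\varepsilon\le1/4$, put $N=\log(1/\varepsilon)$ and $F=\ell\tau^2/(\delta g)$. If $\ell^3\ge FN^2$, the optimal number of products is, up to absolute constants,
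$$\min\Big\{\sqrt{\kappa/\delta}\,N,\ \sqrt{\kappa/g}\,\big(N+F^{1/3}N^{2/3}\big)\Big\}.$$
For smaller $\ell$ we determine it up to one logarithmic factor. The lower bound holds for all adaptive randomized algorithms. The upper bound uses a spectral preconditioner whose vectors are first corrected along the dominant singular directions of their residual matrix. Deflation with the uncorrected vectors can cost $F^{1/2}$ in place of $F^{1/3}$.

**Keywords:** Eigenvalues, SPD matrix, Spectral preconditioner, Inexact deflation, Lower bound, Wishart matrix.

## 1. INTRODUCTION

The leftmost eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of a large symmetric positive definite (SPD) matrix $A$ are often clustered, and this slows down iterative eigensolvers. Knowing the neighbouring eigenvectors would remove the difficulty, but usually only rough approximations are affordable.

Bergamaschi and Martínez [1] proposed a two-stage method based on such approximations. The first stage computes several eigenvectors, each to a loose residual tolerance $\tau$. The second stage is an inexact Newton method whose preconditioner is tuned to these vectors. Their Theorem 3.1 shows that the preconditioned Jacobian has approximate eigenvalues $1-\lambda_1/\lambda_s$. The smallest is $1/\xi$, where $\xi=\lambda_2/(\lambda_2-\lambda_1)$, and the error term is at least $5\xi\tau$. They report large gains on most test matrices and little gain on one with clustered eigenvalues. This raises the question of how much *any* second stage can obtain from vectors of accuracy $\tau$.

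The effect of inexact eigenvectors has been analysed for particular methods. Giraud and Gratton [2] give first-order perturbation results for spectral preconditioners. Kahl and Rittich [3] bound the effective condition number of deflated conjugate gradients (CG) in terms of a subspace angle. Huang and Jia [4] precondition Jacobi–Davidson correction equations with approximate vectors from a cluster.

Lower bounds for general algorithms are known for eigenvalue problems [5, 6] and for linear systems. For SPD systems the bound $\sqrt\kappa\log(1/\varepsilon)$ was recently proved for randomized algorithms [7, 8]. These results do not supply the algorithm with an approximate invariant subspace. To our knowledge, no lower bound in terms of the size and accuracy of such a subspace was available.

In this paper we bound the optimal number $T$ of matrix-vector products (MVPs) in the second stage. With the notation of the Summary, and under the assumptions of Section 2, we prove
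$$T\ \ge\ c\sqrt{\kappa/g}\,\Big(N+\min\big\{N\sqrt{g/\delta},\ F^{1/3}N^{2/3},\ \ell\big\}\Big),\tag{1}$$
$$T\ \le\ C\sqrt{\kappa/g}\,\Big(N+\min\big\{N\sqrt{g/\delta},\ F^{1/3}N^{2/3},\ \ell\log(2+FN^2/\ell^3)\big\}\Big).\tag{2}$$
The bounds agree up to absolute constants when $\ell^3\ge FN^2$. The parameter $\delta$ plays the role of $1/\xi$. Hence, in this range and for fixed $\kappa,g,\varepsilon$, the first stage reduces the cost from order $\xi^{1/2}$ to order $\min\{\xi^{1/2},\,1+(\ell\tau^2\xi)^{1/3}\}$, and no further.

The exponent $1/3$ in (2) comes from balancing a few large terms against a trace bound, as in the analysis of tree preconditioners by Spielman and Woo [9]. The proof of (1) uses the observation of Braverman et al. [6] that adaptive products with a Wishart matrix leave a Wishart Schur complement. Rectangular versions appear in [10] and in [11], where they show that rank and accuracy costs multiply in low-rank approximation. The additional difficulty here is that the first-stage vectors carry information about the matrix. We handle it by constructing a valid first-stage output from a small fraction of the products needed to solve the Wishart problem.

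Section 2 defines the problem. Section 3 constructs the preconditioner and proves (2), and Section 4 proves (1). Section 5 discusses the choice of $\tau$ and compares the result with deflation. Section 6 contains concluding remarks.

## 2. THE SECOND STAGE AND ITS COST

Let $q(x)=x^\top Ax/x^\top x$. The first stage provides a matrix $U=[u_0\ V]$ with $\ell+1$ orthonormal columns, the product $AU$, and an SPD preconditioner $P_0$. We scale $A$ so that $q(u_0)=1$. We treat the first eigenpair. A later one is covered by restricting to the orthogonal complement of the earlier eigenvectors, taken to be exact as in [1].

**Assumptions and notation**

- *Notation.* The parameters satisfy $\kappa\ge4$, $0<\delta\le g\le1$, $\tau>0$, $\ell\ge1$ and $0<\varepsilon\le1/4$. We put $N=\log(1/\varepsilon)$ and $F=\ell\tau^2/(\delta g)$. The letters $c,C$ denote positive absolute constants which may change from line to line.

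- *Assumptions.* An input is *admissible* if:

  (A.1) the eigenvalues of $P_0A$ lie in $[1/\kappa,1]$;

  (A.2) $\lambda_1\ge1-\delta$, and $q(x)\ge1+\delta$ for all nonzero $x\perp u_0$;

  (A.3) $q(x)\ge1+g$ for all nonzero $x\perp\operatorname{range}(U)$;

  (A.4) every column $v$ of $U$ satisfies $\|Av-q(v)v\|\le\tau$.

Since $q(x)\ge\lambda_1+\lambda_2-1$ for $x\perp u_0$, assumption (A.2) holds whenever $1-\lambda_1\le\delta\le(\lambda_2-\lambda_1)/3$. Conversely, it implies $\lambda_2-\lambda_1\ge\delta$. Assumption (A.3) says that the first stage has missed no direction with Rayleigh quotient below $1+g$.

The stopping test in [1] is (A.4) with $\tau q(v)$ on the right. As $q(v)\ge1$, our lower bound also holds for that test. Our upper bound holds for it after multiplying $\tau$ by the largest $q(v)$.

A *second-stage algorithm* receives $U$, $AU$, $P_0$ and the parameters. It may be randomized, it may choose MVPs with $A$ adaptively, and all other (measurable) operations are exact and free. It succeeds if it returns $x\neq0$ with
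$$q(x)-\lambda_1\le\varepsilon\,\big(q(u_0)-\lambda_1\big).\tag{3}$$
We define $T$ as the least positive integer such that some algorithm using at most $T$ MVPs succeeds with probability at least $1/2$ on every admissible input of every dimension.

In an orthonormal basis beginning with the columns of $U$, write
$$A-I=\begin{bmatrix}0&r^\top\\ r&J\end{bmatrix},\qquad J=\begin{bmatrix}H&R^\top\\R&D\end{bmatrix},\tag{4}$$
where $H$ has order $\ell$. Thus $Js=-r$ is the Newton correction equation at $u_0$. The blocks $r,H,R$ are known, and a product with $J$ or $D$ costs one MVP. Each column of $R$ is a projection of a residual in (A.4). Therefore
$$J\succeq\delta I,\qquad D\succeq gI,\qquad\|R\|_F^2\le\ell\tau^2.\tag{5}$$
By (A.2), the eigenvector for $\lambda_1$ can be scaled as $(1,s_*)$. The two block rows of the eigenvalue equation give
$$\eta:=1-\lambda_1=r^\top(J+\eta I)^{-1}r,\qquad0\le\eta\le\delta.\tag{6}$$

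## 3. A CORRECTED SPECTRAL PRECONDITIONER

### 3.1. Correcting the first-stage vectors

Let $M$ be the block of $P_0^{-1}$ in the position of $D$, and put $K=2\kappa/g$. By (A.1) and (5),
$$D\preceq M\preceq\kappa(D+I)\preceq KD.\tag{7}$$
The matrix $M^{-1}$, padded with zeros, equals $P_0-P_0U(U^\top P_0U)^{-1}U^\top P_0$, so $P_0$ need not be inverted.

The following construction depends on a parameter $w\ge1$, which trades setup cost against conditioning.

**Lemma 3.1**

For every $w\ge1$ one can compute matrices $Y$ and $\widehat R=R-DY$ with
$$\widehat R^\top D^{-1}\widehat R\preceq2w^2\delta I,$$
using at most $C\sqrt K\,\ell\log\big(1+F/(\ell w^2)\big)$ MVPs.

*Proof*

Put $\nu=w\sqrt{\delta g}$. Take an orthonormal basis $z_1,\dots,z_\ell$ of right singular vectors of $R$, with singular values $\sigma_i\ge0$. Assign $z_i$ to class $0$ if $\sigma_i\le\nu$, and to class $j\ge1$ if $2^{j-1}\nu<\sigma_i\le2^j\nu$. Let $\Pi_j$ be the orthogonal projector onto the span of class $j$.

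In class $0$ set $Yz_i=0$. In class $j\ge1$ let $Yz_i$ be the result of $\lceil\frac12\sqrt K\log(2\cdot4^j)\rceil$ Chebyshev steps for $Dy=Rz_i$, with preconditioner $M$ and initial guess zero. All vectors of class $j$ share one linear error operator, whose $D$-norm is at most $4^{-j}$ by (7). Hence, for all $j\ge0$,
$$\|D^{-1/2}\widehat R\,\Pi_j\|\le4^{-j}\|D^{-1/2}R\,\Pi_j\|\le2^{-j}\nu/\sqrt g .$$
The projectors sum to $I$, so $\|D^{-1/2}\widehat R\|^2\le\sum_j4^{-j}\nu^2/g\le2w^2\delta$.

A vector of class $j\ge1$ costs at most $Cj\sqrt K$ MVPs, including the product $DYz_i$. For such a vector $2^j\le1+4^{j-1}\le1+\sigma_i^2/\nu^2$. By concavity and (5), the total cost is at most
$$C\sqrt K\sum_{i=1}^\ell\log(1+\sigma_i^2/\nu^2)\le C\sqrt K\,\ell\log(1+\tau^2/\nu^2).$$
Finally, $\tau^2/\nu^2=F/(\ell w^2)$. ∎

We use the corrected vectors in an additive spectral preconditioner of the form studied in [12]:
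$$\widehat V=\begin{bmatrix}I\\-Y\end{bmatrix},\qquad\widehat H=\widehat V^\top J\widehat V,\qquad P=\widehat V\widehat H^{-1}\widehat V^\top+\begin{bmatrix}0&0\\0&M^{-1}\end{bmatrix}.\tag{8}$$
Since $DY$ is known, forming $\widehat H$ requires no further MVPs.

**Lemma 3.2**

The ratio of the extreme eigenvalues of $PJ$ satisfies $\operatorname{cond}(PJ)\le12Kw^2$.

*Proof*

Let $B=\begin{bmatrix}I&0\\-Y&I\end{bmatrix}$. Then $PJ$ is similar to $\operatorname{diag}(\widehat H,M)^{-1}\widehat J$, where
$$\widehat J=B^\top JB=\begin{bmatrix}\widehat H&\widehat R^\top\\\widehat R&D\end{bmatrix}.$$
This change of basis preserves the Schur complement of $D$:
$$\Sigma:=\widehat H-\widehat R^\top D^{-1}\widehat R=H-R^\top D^{-1}R\succeq\delta I.$$
Lemma 3.1 gives $\widehat H\preceq(1+2w^2)\Sigma$. Consequently $\rho=\|D^{-1/2}\widehat R\widehat H^{-1/2}\|$ satisfies $1-\rho^2\ge1/(3w^2)$. Moreover,
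$$(1-\rho)\operatorname{diag}(\widehat H,D)\preceq\widehat J\preceq(1+\rho)\operatorname{diag}(\widehat H,D),$$
and $(1+\rho)/(1-\rho)\le4/(1-\rho^2)\le12w^2$. By (7), replacing $D$ by $M$ in the block diagonal matrix costs a factor of at most $K$. ∎

### 3.2. Computing the eigenpair

The outer iteration is an inexact form of Dinkelbach's method [13] for minimizing a quotient.

**Lemma 3.3**

Given an SPD matrix $P$ with $\operatorname{cond}(PJ)\le\chi$, one can achieve (3) with at most $C\sqrt\chi\,N$ MVPs.

*Proof*

Start from $s_0=0$. At step $i$ put $x_i=(1,s_i)$, $\theta_i=q(x_i)$ and $\eta_i=1-\theta_i$. Obtain $s_{i+1}$ by $\lceil\sqrt{2\chi}\rceil$ steps of CG for
$$(J+\eta_iI)s=-r,$$
with preconditioner $P$ and initial guess $s_i$.

Assume inductively that $\theta_i\le1$. Then $0\le\eta_i\le\delta$, so $J\preceq J+\eta_iI\preceq2J$. The linear system is the optimality condition for
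$$\phi_i(s)=(1,s)^\top(A-\theta_iI)(1,s)=\eta_i+2r^\top s+s^\top(J+\eta_iI)s.$$
We have $\phi_i(s_i)=0$ and $\min\phi_i\le\phi_i(s_*)\le\lambda_1-\theta_i$. The CG steps at least halve $\phi_i-\min\phi_i$. Thus
$$(\theta_{i+1}-\theta_i)\|x_{i+1}\|^2=\phi_i(s_{i+1})\le-\tfrac12(\theta_i-\lambda_1).$$
In particular $\theta_{i+1}\le1$, which means that $s^\top Js\le-2r^\top s$ for $s=s_{i+1}$. The Cauchy–Schwarz inequality and (6) give
$$\delta\|s\|^2\le s^\top Js\le4r^\top J^{-1}r\le8\eta\le8\delta.$$
Hence $\|x_{i+1}\|^2\le9$ and $\theta_{i+1}-\lambda_1\le\frac{17}{18}(\theta_i-\lambda_1)$. Therefore $\lceil18N\rceil$ outer steps suffice. ∎

**Theorem 3.1**

Under the assumptions of Section 2, the bound (2) holds and is achieved by a deterministic algorithm.

*Proof*

For every $w\ge1$, the three lemmas give the cost
$$C\sqrt{\kappa/g}\,\Big(wN+\ell\log\big(1+F/(\ell w^2)\big)\Big).\tag{9}$$
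For $w=\max\{1,(F/N)^{1/3}\}$, the second summand is at most $F/w^2\le wN$. This gives the middle term of the minimum in (2). The choice $w=\max\{1,\ell/N\}$ gives the last term.

For the first term, discard $V$ and let $P$ be the inverse of the block of $P_0^{-1}$ in the position of $J$. The argument for (7) gives $\operatorname{cond}(PJ)\le2\kappa/\delta$, and Lemma 3.3 applies. ∎

## 4. A LOWER BOUND FOR EVERY SECOND STAGE

A Gaussian matrix will mean one with independent standard normal entries. We write $W\sim\mathcal W(m,p)$ if $W=XX^\top$ with $X$ Gaussian of size $m\times(m+p)$. Lemma 4.1 limits the progress of any method on a linear system with $W$. Lemma 4.2 provides the subspace from which we construct a first-stage output.

### 4.1. Progress on a Wishart system

For $b\ne0$ and $y\in\mathbb R^m$ define
$$\operatorname{err}(y)=\min_{\alpha\in\mathbb R}\frac{\|W^{-1}b-\alpha y\|_W^2}{\|W^{-1}b\|_W^2}=1-\frac{(b^\top y)^2}{(y^\top Wy)(b^\top W^{-1}b)},$$
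where the last fraction is read as zero if $y=0$.

**Lemma 4.1**

Let $W\sim\mathcal W(m,p)$, $m\ge8$ and $1\le t\le m/2$, and fix $b\neq0$. If a randomized algorithm returns $y$ after at most $t-1$ adaptive products with $W$, then
$$\mathbb E\log\frac1{\operatorname{err}(y)}\le\frac{4(p+1)t}{m}.$$
In particular, if $80(p+1)t\le Nm$, then $\Pr\{\operatorname{err}(y)\le\sqrt\varepsilon\}\le1/10$.

*Proof*

Fix the random choices of the algorithm and append $y$ as a last query. By orthogonalizing, and adding queries if necessary, we may assume that there are $t$ orthonormal queries whose span contains $y$. Let $E_i$ be the squared $W$-distance from $W^{-1}b$ to the span of the first $i$ queries. Then $\operatorname{err}(y)\ge E_t/E_0$.

By orthogonal invariance, take the first query to be $e_1$. Split the remaining rows of $X$ into their components along and orthogonal to the first row. This gives
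$$W=\begin{bmatrix}\alpha&\sqrt\alpha\,\zeta^\top\\\sqrt\alpha\,\zeta&\zeta\zeta^\top+W'\end{bmatrix},$$
where $\alpha\sim\chi^2_{m+p}$, $\zeta\sim\mathcal N(0,I_{m-1})$ and $W'\sim\mathcal W(m-1,p)$ are independent. The first product reveals exactly $\alpha$ and $\zeta$.

Write $b=(b_1,b_2)$ with $b_1$ scalar, and put $b'=b_2-b_1\zeta/\sqrt\alpha$. This vector is almost surely nonzero. Block elimination gives
$$E_0=b_1^2/\alpha+E_1,\qquad E_1=b'^\top W'^{-1}b'.$$
Given $\alpha$ and $\zeta$, the variable $\|b'\|^2/E_1$ is $\chi^2_{p+1}$. Indeed, after a rotation it is the squared distance from one row of the Gaussian factor of $W'$ to the span of the others. If $b_1\ne0$, it follows that
$$\mathbb E\,\frac{E_0}{E_1}=1+(p+1)\,\mathbb E\big\|\zeta-\sqrt\alpha\,b_2/b_1\big\|^{-2}\le1+\frac{p+1}{m-3},$$
because a noncentral chi-square variable stochastically dominates the central one. If $b_1=0$, the ratio is $1$.

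A later product with $W$ is equivalent to a product with $W'$, and $E_1,E_2,\dots$ are the corresponding distances for the pair $(W',b')$. Induction and Jensen's inequality therefore give
$$\mathbb E\log\frac{E_0}{E_t}\le\sum_{i=0}^{t-1}\frac{p+1}{m-i-3}\le\frac{4(p+1)t}m.$$
The last assertion follows from Markov's inequality. ∎

### 4.2. Constructing a first stage with few products

We need the following estimates from [14, Propositions 10.1 and 10.2]. For Gaussian $G$ and fixed $B_1,B_2$,
$$\mathbb E\|B_1GB_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|.\tag{10}$$
If $G$ has size $i\times(i+j)$ with $i,j\ge2$, its pseudoinverse satisfies
$$\mathbb E\|G^\dagger\|\le\frac{e\sqrt{i+j}}j,\qquad\mathbb E\|G^\dagger\|_F^2=\frac i{j-1}.\tag{11}$$

**Lemma 4.2**

There is an absolute constant $a\ge1$ with the following property. For all integers $2\le p\le k$ and all real $L\ge1$, there are an integer $m\ge\max\{k,k\sqrt{L/a}\}$, numbers $\gamma>0$ and $1\le\beta\le\min\{a,L\}$, and a randomized procedure that uses at most $m/1000$ products with $W\sim\mathcal W(m,p)$. The procedure returns an $m\times k$ matrix $Z$ with orthonormal columns such that, with probability at least $9/10$, the matrix $S=\gamma W$ satisfies
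$$\frac{p^2}{ak^2}I\preceq S\preceq LI,\qquad S+\beta ZZ^\top\succeq I.\tag{12}$$

*Proof*

We use seven norm estimates, each obtained from (10), (11) and Markov's inequality with failure probability at most $1/100$. We work on the event that all of them hold.

For any $m\ge k$, the first two are $\|X\|\le300\sqrt m$ and $\|X^\dagger\|\le C\sqrt m/p$. Thus $S_0=W/(300^2m)$ satisfies
$$c_0(p/m)^2I\preceq S_0\preceq I\tag{13}$$
for an absolute constant $c_0>0$.

Now let $m=500kd$ with $d$ odd. Draw an independent Gaussian $m\times k$ matrix $\Omega$. Choose an orthogonal matrix $[Q_1\ Q_2]$, depending only on $\Omega$, with $\operatorname{range}(Q_1)=\operatorname{range}(\Omega)$. The matrices $X_i=Q_i^\top X$ are independent and Gaussian, and $X_2$ has $k+p$ more columns than rows. The next four estimates are
$$\|X_2^\dagger\|\le\frac{C\sqrt m}k,\quad\|X_2^\dagger\|_F^2\le\frac{Cm}k,\quad\|X_1X_2^\dagger\|\le C\sqrt{\frac mk},\quad\|\Omega^\dagger\|\le\frac C{\sqrt m}.$$
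For any $y=Q_1y_1+Q_2y_2$ we have
$$y_2=(X_2^\dagger)^\top(X^\top y-X_1^\top y_1),\qquad\|y_1\|\le\|\Omega^\dagger\|\,\|\Omega^\top y\|.$$
Since $\|X^\top y\|=300\sqrt m\,\|S_0^{1/2}y\|$ and $m/k=500d$, these estimates give
$$\|y\|\le C\big(k^{-1/2}\|\Omega^\top y\|+d\,\|S_0^{1/2}y\|\big)\quad\text{for all }y.\tag{14}$$

We next filter $\Omega$, as in randomized range finding [14]. Define a polynomial $f$ of degree $(d-1)/2$ by the Dirichlet kernel
$$f(\sin^2\varphi)=\frac1d\sum_{|j|\le(d-1)/2}\cos2j\varphi=\frac{\sin d\varphi}{d\sin\varphi}.$$
For $0<s\le1$,
$$|f(s)|\le\min\{1,\,1/(d\sqrt s)\},\qquad|1-f(s)|\le d\sqrt s/2.\tag{15}$$
The second inequality follows from $1-\cos2j\varphi\le2|j\sin\varphi|$. By (15) and Cauchy interlacing,
$$\|f(S_0)\|_F^2\le k+d^{-2}\operatorname{tr}\big((Q_2^\top S_0Q_2)^{-1}\big)=k+300^2md^{-2}\|X_2^\dagger\|_F^2\le Ck.$$
The seventh estimate comes from (10), applied conditionally on $X$:
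$$\|f(S_0)\Omega\|\le100\big(\sqrt k\,\|f(S_0)\|+\|f(S_0)\|_F\big)\le C\sqrt k.$$

Computing $f(S_0)\Omega$ takes $k(d-1)/2\le m/1000$ products. Choose $Z$ so that its range contains that of $f(S_0)\Omega$. For any $x$, the vector $y=f(S_0)x$ satisfies
$$\|\Omega^\top y\|\le C\sqrt k\,\|Z^\top x\|,\quad\|S_0^{1/2}y\|\le\|S_0^{1/2}x\|,\quad\|x-y\|\le\tfrac d2\|S_0^{1/2}x\|.$$
Together with (14), this gives $\|x\|\le C(\|Z^\top x\|+d\|S_0^{1/2}x\|)$. Hence
$$a\,(d^2S_0+ZZ^\top)\succeq I\tag{16}$$
for an absolute constant $a$, which we take to be at least $\max\{1,500^2/c_0\}$.

If $L\ge a$, let $d$ be the largest odd integer not exceeding $\sqrt{L/a}$, so that $d\ge\frac13\sqrt{L/a}$. Take $S=ad^2S_0$ and $\beta=a$. Then (12) follows from (13) and (16). If $L<a$, take instead $m=k$, $S=S_0$, $Z=I$ and $\beta=1$. No products are needed, and (12) follows from (13). ∎

### 4.3. The hard eigenvalue problems

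We shall use the following special case of the Schur–Horn theorem: every real symmetric matrix is orthogonally similar to one with constant diagonal. Applied to a projector, it gives for each $k\le\ell$ a $k\times\ell$ matrix $\Theta$ such that $\Theta\Theta^\top=I$ and every column has squared norm $k/\ell$.

**Theorem 4.1**

Under the assumptions of Section 2, the bound (1) holds. It remains true if the inputs are restricted to those for which $P_0$ is a multiple of the identity and $U^\top AU$ is diagonal.

*Proof*

Put $L=\kappa/(4g)\ge1$ and $\omega=\min\{\tau,\varepsilon\delta/4\}$, and fix a unit vector $b\in\mathbb R^m$. Let $U$ consist of the first $\ell+1$ coordinate vectors. Define $A$ by (4), with
$$r=\omega\begin{bmatrix}0\\b\end{bmatrix},\quad H=hI,\quad R=\sqrt{\beta gh}\,Z\Theta,\quad D=g(S+\beta ZZ^\top).\tag{17}$$
Here $S$ is a fixed positive multiple of a Wishart matrix $W$. The remaining quantities are chosen below, and $Z,\Theta$ are not needed when $\beta=0$. The quadratic form of $J$ is
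$$\mathcal Q(z,y)=\big\|\sqrt h\,z+\sqrt{\beta g}\,\Theta^\top Z^\top y\big\|^2+g\,y^\top Sy.\tag{18}$$
In each of two constructions we shall show that, with probability at least $9/10$,
$$\delta I\preceq J\preceq\tfrac{1+\kappa}2I,\qquad D\succeq gI,\qquad\|Re_i\|\le\tau\quad(1\le i\le\ell).\tag{19}$$

*Reduction to the linear system.* Suppose that (19) holds. The spectrum of $A$ lies in $[1-\omega,(3+\kappa)/2+\omega]$, which is contained in $[0.9,\,0.9\kappa]$. The input is therefore admissible with $P_0=I/(0.9\kappa)$.

Put $\mu=b^\top S^{-1}b/g$. The Schur complement of $H$ in $J$ is $gS$, so $r^\top J^{-1}r=\omega^2\mu$. Since $\eta\le\omega\le\varepsilon\delta$, equation (6) gives $\eta\ge(1-\varepsilon)\omega^2\mu$. On the other hand, by (18) every unit vector $x=(x_0,z,y)$ satisfies
$$1-q(x)\le2\omega|b^\top y|-g\,y^\top Sy\le\omega^2\mu\,\big(1-\operatorname{err}(y)\big).$$
Condition (3) says that $1-q(x)\ge(1-\varepsilon)\eta$. It therefore implies
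$$\operatorname{err}(y)\le2\varepsilon\le\sqrt\varepsilon.$$

Once $Z$ is known, so is $AU$, and each MVP with $A$ can be simulated by one product with $W$. Run an optimal second-stage algorithm, stopping it after $T$ MVPs also on inadmissible inputs. It yields a vector $y$ with
$$\Pr\{\operatorname{err}(y)\le\sqrt\varepsilon\}\ge9/20,\tag{20}$$
using $T$ products with $W$ in addition to those spent on $Z$.

*First construction.* This gives the term $N$ in (1), which is the analogue for our problem of the known bound [7, 8]. Take $\beta=0$ and $h=\delta$, so that the columns of $V$ are exact eigenvectors. Let $W\sim\mathcal W(m,p)$ with $p=\lceil48m/\sqrt L\rceil$ and $m$ large. Then $\sqrt{m+p}\ge(1+6/\sqrt L)\sqrt m$.

By [15, Theorem II.13], with probability at least $1-2e^{-9/2}$ all singular values of $X$ lie between the two numbers $\sqrt{m+p}\pm(\sqrt m+3)$. As $m\to\infty$, the ratio of the larger to the smaller has limit at most $1+\sqrt L/3<\sqrt{2L}$. For large $m$, a fixed multiple $S$ of $W$ thus satisfies $I\preceq S\preceq2LI$ with probability at least $9/10$. This implies (19).

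Take $m$ so large that also $m\ge\max\{8,2(T+1)\}$ and $p+1\le50m/\sqrt L$. Lemma 4.1 and (20) force $80(p+1)(T+1)>Nm$. Since $T\ge1$,
$$T\ge N\sqrt L/8000.\tag{21}$$

*Second construction.* Put
$$\Phi=\min\big\{\sqrt{g/\delta},\ (F/N)^{1/3},\ \ell/N\big\}.$$
We must prove $T\ge c\sqrt L\,N(1+\Phi)$. If $\Phi<4a$, this follows from (21). Otherwise set
$$w=\lfloor\Phi/(4a)\rfloor,\qquad p=\lceil N\rceil,\qquad k=wp,\qquad h=8a^2w^2\delta.$$
Then $w\ge1$, $2\le p\le2N$, $k\le\ell$ and $h\le g/2$. Take $m,S,Z,\beta$ from Lemma 4.2, and suppose that (12) holds.

We verify (19). First, $gI\preceq D\preceq2gLI$. By (18) the matrix $J$ is positive semidefinite, so $\|J\|\le h+\|D\|\le(1+\kappa)/2$. Next, (18) and (12) give
$$\|y\|^2\le\frac{aw^2}g\,\mathcal Q\le\frac{\mathcal Q}{2\delta},\qquad\sqrt h\,\|z\|\le\sqrt{\mathcal Q}+\sqrt{\beta g}\,\|y\|\le2aw\sqrt{\mathcal Q}.$$
By the choice of $h$, we also have $\|z\|^2\le\mathcal Q/(2\delta)$. Thus $J\succeq\delta I$. Finally,
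$$\|Re_i\|^2=\frac{\beta ghk}\ell\le\frac{16a^3w^3N\,\delta g}\ell\le\frac{F\delta g}\ell=\tau^2.$$

Suppose that $T\le m/1000$, so that $m\ge1000$. Counting the products spent on $Z$, we may apply Lemma 4.1 with $t\le3m/1000$. Since $p+1\le3N$, we have $80(p+1)t\le Nm$, which contradicts (20). Therefore
$$T>\frac m{1000}\ge\frac{wp\sqrt{L/a}}{1000}\ge c\sqrt L\,N\Phi.$$
Together with (21), this proves (1). ∎

**Remark 4.1**

In the second construction, the Courant–Fischer theorem gives $\lambda_{\ell+1}\le1+g/2$ and $\lambda_{\ell+2}\ge1+g$. The first stage has thus supplied exactly as many Ritz vectors as there are eigenvalues in a separated cluster. The proof also works for every smaller $\omega>0$, so the bound persists however accurate $u_0$ is.

## 5. CONSEQUENCES FOR SPECTRAL PRECONDITIONING

### 5.1. Choice of the first-stage tolerance

By (21), order $\sqrt{\kappa/g}\,N$ MVPs are needed even when the columns of $V$ are exact eigenvectors. The two theorems identify the tolerance that preserves this cost.

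**Corollary 5.1**

Under the assumptions of Section 2, if
$$\tau\le\sqrt{\delta gN/\ell},$$
then $T\le C\sqrt{\kappa/g}\,N$. Conversely, along any sequence of parameters with $g/\delta\to\infty$ and $\ell/N\to\infty$, the bound $T=O(\sqrt{\kappa/g}\,N)$ forces $\tau=O(\sqrt{\delta gN/\ell})$.

*Proof*

The displayed condition is $F\le N$, so the first claim follows from (2). In the converse, (1) shows that $\min\{\sqrt{g/\delta},(F/N)^{1/3},\ell/N\}$ is bounded. The first and last terms diverge, so $F=O(N)$. ∎

This tolerance scales as $\xi^{-1/2}$. By comparison, the error bound in [1, Theorem 3.1] is below one only if $\tau<1/(5\xi)$.

### 5.2. Comparison with deflation

A natural alternative to (8) is to deflate $\operatorname{range}(V)$ from the correction equation, as in [3]. When $P_0$ is a multiple of the identity, this amounts to CG on the Schur complement $D-RH^{-1}R^\top$. The next example shows that deflation can miss the cube-root bound by a power of $F$.

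**Proposition 5.1**

Let $\kappa=4$, $g=1$, $\delta\le1/(8\ell^2)$ and $\tau^2=16\ell\delta$, so that $F=16\ell^2$. There is an admissible input for which deflated CG, applied to $Js=-r$ from zero, needs at least $F^{1/2}/8$ steps to halve the squared $J$-norm of the error. CG with (8) does so in at most $CF^{1/3}$ MVPs, setup included.

*Proof*

Let $B$ be the $\ell\times\ell$ upper bidiagonal matrix with diagonal entries $1$ and superdiagonal entries $-1$, and put $S=B^\top B/4$. Then $0\prec S\preceq I$ and $\operatorname{tr}S^{-1}=2\ell(\ell+1)$. In (4) take
$$H=2\delta S^{-1},\qquad R=\big(H(I-S)\big)^{1/2},\qquad D=I,\qquad r=\frac\delta2\begin{bmatrix}0\\e_1\end{bmatrix}.$$
We have $\|H\|\le\operatorname{tr}H\le8\delta\ell^2\le1$. In an eigenbasis of $S$, the matrix $J$ splits into $2\times2$ blocks with determinant $2\delta$ and trace between $1$ and $2$. Hence $\delta I\preceq J\preceq2I$, and (A.1)–(A.3) hold with $P_0=I/3.6$.

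Rotate the columns of $V$ so that $H^2+R^\top R$ has constant diagonal. This does not affect deflation. Each column $v$ then satisfies
$$\|Av-q(v)v\|^2\le\|(A-I)v\|^2\le2\operatorname{tr}(H)/\ell\le\tau^2.$$
The residual of $u_0$ has norm $\delta/2\le\tau$, so (A.4) holds.

Deflated CG is CG on $D-RH^{-1}R^\top=S$, with right-hand side proportional to $e_1$. After $t\le\ell$ steps its search space is $\operatorname{span}\{e_1,\dots,e_t\}$. The leading block $S_t$ satisfies $e_1^\top S_t^{-1}e_1=4t$, so the relative squared error is exactly $1-t/\ell$. Halving it takes at least $\ell/2=F^{1/2}/8$ steps. The last claim follows from Lemmas 3.1 and 3.2 with $w=F^{1/3}$. ∎

## 6. CONCLUSIONS

Under (A.1)–(A.4), we have determined the worst-case cost of the second stage for one eigenpair up to absolute constants when $\ell^3\ge FN^2$. In this range no tuned preconditioner, quasi-Newton update or subspace acceleration can use fewer MVPs than the method of Section 3 by more than a constant factor in the worst case. For smaller $\ell$, the factor $\log(2+FN^2/\ell^3)$ between (1) and (2) remains open.

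The results concern exact arithmetic, and the constants have not been optimized. The cube-root term dominates only when $\ell$ is large compared with $\log(1/\varepsilon)$, so the bounds do not predict timings for the moderate values of $\ell$ used in [1].
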